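\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Bonus Plans and Two-State Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
A decision maker divides a fixed budget among investment firms according to their earnings, and wants each firm to maximize its expected earnings. We give short, self-contained proofs of the two main results of Lagziel and Lehrer (2015) on this problem. First, every market with finitely many integrable actions has an optimal bonus plan. Second, with two firms, a plan that is optimal in every market is constant; with any number of firms, a plan that makes every optimal profile an equilibrium in every market pays each firm independently of its own earnings. The first result follows from one Lipschitz estimate. Both parts of the second follow from one inequality in a market with two states.
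\end{quote}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D86, G11, G23.

\medskip
\noindent Keywords: Bonus plans; Delegated investment; Rare events; Impossibility theorems.

\section{Introduction}

A bonus paid out of a fixed budget is bounded, whereas the gains and losses of an investment need not be. An unlikely event can therefore matter a great deal to an investor and hardly at all to the firm that manages her money.

\cite{LL15} study a decision maker (DM) who announces how a budget will be split among $k$ firms as a function of their earnings. Each firm then picks a portfolio to maximize its expected share. They show that a plan tailored to a given market can lead the firms to maximize expected earnings (their Theorems 1 and 2). Their impossibility result concerns plans that must serve all markets, with no common bound on earnings. For two firms, only a constant plan always has an optimal equilibrium (their Theorem 3). For $k$ firms, if all optimal profiles are always equilibria, then so are all other profiles (their Theorem 4).

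This paper proves all four theorems with no added assumptions. The main simplification is in the impossibility result. The original argument treats downward and upward changes in a firm's earnings separately, first for two firms and then for $k$ firms, and so builds four markets. For $k$ firms it obtains an optimal profile by giving the firms i.i.d.\ actions. The earnings vector under study is then one atom among many, and the deviation must be specified through its joint distribution with the other actions.

We make the expectations equal in another way. In one state, which is almost certain, the firms earn an arbitrary prescribed vector. A second state brings every firm's expectation to zero. Thus \emph{every} earnings vector is the almost certain outcome of an optimal profile. One such market covers both directions of change and every number of firms.

For the existence result we cap each firm's earnings and pay linearly in the capped values. Moving weight $t$ from inferior actions to a best one yields a gain proportional to $t$, and the error caused by the cap is at most a smaller multiple of $t$. This replaces the covering argument of the original proof. It also allows ties among the best actions, and shows that every equilibrium is optimal.

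\subsection{Related literature}

The model, the four theorems and the linear plan are due to \cite{LL15}. So is the idea of a rare extreme outcome that changes expected earnings while barely changing expected bonuses: it appears in the second half of each of their impossibility proofs. Our contribution is to use the rare outcome to equalize the expectations of different actions, which makes the rest of their construction unnecessary. The final fixed-sum step for two firms is essentially theirs.

Their work was developed further in \cite{LL18}. We recall that capping individual earnings is used there, and we claim no novelty for that device. We have not been able to examine the proofs in that version, so our comparisons and theorem numbers refer to the 2015 text.

\cite{FY10} show that an unskilled manager can collect performance fees by accepting a small probability of a large loss. The deviation in our market is of this kind. \cite{BGS20} show that a principal deters mean-preserving gambles by making the agent's utility concave in output. Since a bounded concave function on $\R$ is constant, their finding is close in spirit to the impossibility result. The property that an agent cannot affect his own share is called impartiality by \cite{CMT08}. No result from any of these papers is used in our proofs.

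\subsection{Outline of the paper}

Section \ref{sec:example} illustrates the role of a rare state, and Section \ref{sec:model} gives the definitions. The existence result is proved in Subsection \ref{sec:fixed} and the impossibility result in Subsection \ref{sec:universal}; the two can be read independently. Section \ref{sec:conclusions} records some consequences of the proofs.

\section{A motivating example: one rare state}\label{sec:example}

Consider two firms, and suppose we know only two values of the plan. Firm 1 gets $50\%$ of the budget when the earnings are $(0,0)$, and $51\%$ when they are $(1,0)$.

Let action $X$ always earn $0$, and let action $Y$ earn $1$ with probability $0.99$ and $-100$ otherwise. The DM prefers $X$, since $E[Y]=-0.01$. Yet if Firm 2 chooses $X$, then by choosing $Y$ Firm 1 secures an expected share of at least $0.99\cdot0.51>0.5$. No treatment of the outcome $(-100,0)$ can prevent this, because a share cannot fall below zero.

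Lemma \ref{lem:market} below does the same with an arbitrary earnings vector in place of $(0,0)$.

\section{The model}\label{sec:model}

We use the model of \cite{LL15}. A \emph{market} is a finite set $A=\{X_1,\dots,X_n\}$ of integrable random variables, each with countably many values, on a common probability space. Its elements are the \emph{pure actions}. A \emph{strategy} is a portfolio, that is, a random variable $q=\sum_j q_jX_j$ with $q_j\ge0$ and $\sum_jq_j=1$. Put $\mu=\max_jE[X_j]$, and call a pure action \emph{best} if its expectation is $\mu$.

There are $k\ge2$ players, the firms. A \emph{bonus plan} is a function $f:\R^k\to[0,1]^k$ with $\sum_if_i(r)=1$ for all $r$. At a profile of strategies $\sigma=(\sigma_1,\dots,\sigma_k)$, the payoff of Player $i$ is $E[f_i(\sigma)]$. The profile is an \emph{equilibrium} if $E[f_i(q,\sigma_{-i})]\le E[f_i(\sigma)]$ for all players $i$ and strategies $q$.

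\begin{definition}
A profile $\sigma$ is \emph{optimal} if $E[\sum_i\sigma_i]=k\mu$, that is, if all players put weight only on best actions. A bonus plan is \emph{optimal} in a market if some optimal profile is an equilibrium.
\end{definition}

\begin{definition}
A bonus plan is \emph{universal} if it is non-constant and is optimal in every market that has a unique best action. It is \emph{strongly universal} if, in every market, every optimal profile is an equilibrium.
\end{definition}

If $X$ is the unique best action, then $(X,\dots,X)$ is the only optimal profile. Note also that a constant plan is optimal in every market, merely because the players are indifferent. The substance of the existence result is that incentives can be made strict, and we state it in that form.

\section{Main results}\label{sec:main}

\subsection{Fixed set of actions}\label{sec:fixed}

For $M>0$, let $u(x)=\max\{-M,\min\{x,M\}\}$ and define the \emph{$M$-capped linear plan} by
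\begin{equation}\label{eq:plan}
f_i(r)=\frac1k+\frac1{2kM}\Bigl(u(r_i)-\frac1{k-1}\sum_{j\ne i}u(r_j)\Bigr).
\end{equation}
The shares sum to $1$ and lie in $[0,2/k]$, so this is a bonus plan.

\begin{theorem}\label{thm:existence}
For every market there is $M>0$ such that the $M$-capped linear plan is optimal. Under this plan every strategy with expectation below $\mu$ is strictly dominated. If the best action is unique, it is strictly dominant.
\end{theorem}

\begin{proof}
Let $X_1$ be a best action, and choose $\delta>0$ such that every action that is not best has expectation at most $\mu-\delta$. Since $Z=\max_j|X_j|$ is integrable, we can choose $M>0$ with
\begin{equation}\label{eq:M}
2E\bigl[Z\mathbf 1_{\{Z>M\}}\bigr]<\delta.
\end{equation}
By \eqref{eq:plan}, whatever the others do, each player ranks his strategies by $E[u(q)]$.

Suppose $q$ puts total weight $t>0$ on actions that are not best, and let $q'$ be obtained by moving this weight to $X_1$. Then $E[q'-q]\ge t\delta$ and $|q'-q|\le2tZ$. The function $h(x)=x-u(x)$ is $1$-Lipschitz, and $h(q)=h(q')=0$ on the event $\{Z\le M\}$. Hence
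\[
E[u(q')-u(q)]=E[q'-q]-E[h(q')-h(q)]\ge t\delta-2tE\bigl[Z\mathbf 1_{\{Z>M\}}\bigr]>0.
\]
So $q'$ strictly dominates $q$. If $X_1$ is the unique best action, then $q'=X_1$ and we are done. In general, $E[u(q)]$ is continuous in the weights by bounded convergence, so it has a maximizer $q^*$. By the last inequality $q^*$ uses only best actions, and $(q^*,\dots,q^*)$ is an optimal equilibrium.
\end{proof}

This proves Theorem 2 of \cite{LL15}, and their Theorem 1 as well. Indeed, if all actions are bounded in absolute value by $M_A>0$, then $M=M_A$ satisfies \eqref{eq:M}, and \eqref{eq:plan} agrees with their $M_A$-linear plan at every attainable earnings vector.

\begin{remark}
The factor $t$ cannot be dispensed with. Inequality (6) of \cite{LL15} asserts a loss bounded away from zero for all $q\ne X_1$, although the loss tends to zero as $q\to X_1$. The proof above needs no such uniform bound.
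\end{remark}

\subsection{A universal bonus plan}\label{sec:universal}

The whole impossibility result rests on the following construction.

\begin{lemma}\label{lem:market}
Let $f$ be a bonus plan, and suppose that $f_i(y,r_{-i})>f_i(r)$ for some player $i$, some $r\in\R^k$ and some $y\in\R$. Then there is a market in which some optimal profile is not an equilibrium. If $r_1=\dots=r_k$, this market has a unique best action.
\end{lemma}

\begin{proof}
Let $g=f_i(y,r_{-i})-f_i(r)$ and take $m>1/g$. Consider the market $\{X_1,\dots,X_k,Y\}$ given by
\[
\begin{array}{c|cc}
 & \text{usual state} & \text{rare state}\\ \hline
\text{probability} & m/(m+1) & 1/(m+1)\\
X_j & r_j & -mr_j\\
Y & y & -my-1
\end{array}
\]
We have $E[X_j]=0>E[Y]$ for every $j$, so the profile $(X_1,\dots,X_k)$ is optimal. By switching to $Y$, Player $i$ gains $g$ in the usual state and loses at most $1$ in the rare state. His payoff therefore rises by at least
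\[
\frac{mg-1}{m+1}>0.
\]
If all the $r_j$ are equal, then the $X_j$ are one and the same action, which is the unique best one.
\end{proof}

The next two statements are Theorems 3 and 4 of \cite{LL15}.

\begin{theorem}\label{thm:two}
For $k=2$, no bonus plan is universal.
\end{theorem}

\begin{proof}
Let $f$ be optimal in every market with a unique best action. Such a market has only one optimal profile, which must be an equilibrium. Lemma \ref{lem:market}, applied at $r=(x,x)$ and at $r=(y,y)$, thus gives $f_2(x,y)\le f_2(x,x)$ and $f_1(x,y)\le f_1(y,y)$. Since $f_2=1-f_1$,
\[
f_1(x,x)\le f_1(x,y)\le f_1(y,y)\qquad\text{for all }x,y\in\R.
\]
Exchanging $x$ and $y$ shows that the two ends are equal. Hence $f_1(x,y)=f_1(x,x)=f_1(0,0)$, and $f$ is constant.
\end{proof}

\begin{theorem}\label{thm:k}
Let $k\ge2$ and let $f$ be strongly universal. Then each $f_i(r)$ is independent of $r_i$. Consequently, in every market, all profiles are equilibria.
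\end{theorem}

\begin{proof}
By Lemma \ref{lem:market}, $f_i(y,r_{-i})\le f_i(r_i,r_{-i})$ for all $i$, $r$ and $y$. Exchanging $y$ and $r_i$ gives equality. So a deviation leaves the deviator's share unchanged in every state.
\end{proof}

\section{Conclusions and additional comments}\label{sec:conclusions}

The two results differ in the order of choices. When the market comes first, the DM can set the cap so high that the earnings beyond it are negligible. When the plan comes first, a market can offset any earnings in a state too rare for bounded shares to matter. We close with two comments.

First, Lemma \ref{lem:market} describes, for every $k\ge2$, the plans that are optimal in all markets. They are exactly those that never reward a lone departure from a common outcome:
\begin{equation}\label{eq:consensus}
f_i(y,r_{-i})\le f_i(r)\qquad\text{for all $i$, all $y$ and all $r=(x,\dots,x)$}.
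\end{equation}
Necessity follows from the lemma, as in the proof of Theorem \ref{thm:two}. Conversely, applying \eqref{eq:consensus} state by state shows that $(q,\dots,q)$ is an equilibrium for every strategy $q$, and in particular for a best action. Thus a plan that is optimal in every market also sustains herding on the worst action.

Second, negative earnings are not essential. In Lemma \ref{lem:market}, add the same large constant to all actions in the rare state. All expectations rise by the same amount, and the bound on the deviator's gain is unchanged. Theorems \ref{thm:two} and \ref{thm:k} therefore also hold for plans defined on $[0,\infty)^k$ and markets with nonnegative actions. The absence of a common bound on earnings, however, is essential. By the proof of Theorem \ref{thm:existence}, the $M$-capped linear plan is optimal in all markets whose actions take values in $[-M,M]$.

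\end{document}
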